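# AN ELEMENTARY PROOF THAT THE DOUBLE BRACKET FLOW CONVERGES AND ALMOST ALWAYS SORTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Q$ and $N$ be real symmetric $n$ by $n$ matrices, and let $H$ solve $\dot H=[H,[H,N]]$ with $H(0)=\Theta^TQ\Theta$, where $\Theta\in SO(n)$. We give a short proof of Brockett's result that $H(t)$ converges to a matrix commuting with $N$, and that for almost every $\Theta$ the eigenvalues of the limit are ordered like those of $N$. Either matrix may have repeated eigenvalues. In place of stable manifold theory we use the first derivative test for a maximum. It shows that the set of initial points trapped near an unsorted equilibrium is disjoint from its own small rotations in one plane, and so has measure zero.

## Introduction

A differential equation can serve as an analog computer only if its solutions settle down, and settle on the right answer. Brockett [1] showed that the equation $\dot H=[H,[H,N]]$, where $[A,B]=AB-BA$, can diagonalize a symmetric matrix, sort a list, and maximize a linear function on a polytope. His result has two parts. If $N$ is diagonal with distinct entries, then every symmetric solution tends to a diagonal matrix. For almost every initial point with a given spectrum, the entries of that matrix are ordered like those of $N$.

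The second part is the harder one. Linearization shows that the wrong equilibria are unstable, but it remains to show that they attract only a null set. For this, [1] relies on stable manifolds and on a theorem proved in a separate paper. Theorems 1 and 2 below prove both parts, with no restriction on the eigenvalues. They use only calculus, the basic facts about smooth flows, and the invariant measure on $SO(n)$. We then deduce the stability theorem and the three applications. The infinite dimensional analogue sketched at the end of [1] is not considered.

The contribution is the proof, since the statements are known. The closest earlier work is of three kinds: (i) treatments through the general theory of gradient flows, by Helmke and Moore [2] and, for Hermitian matrices with arbitrary multiplicities, by Abdul Rahman, Karabacak and Wisniewski [3]; (ii) convergence proofs based on square integrability of off-diagonal entries, as in Moser's work on the Toda lattice [4] and the work of Bach and Bru [5] and Boutin and Raymond [6] on the present flow; and (iii) results on the avoidance of saddle points [7–10]. Theorem 1 adapts the method of (ii) to Brockett's Lyapunov function. The last section explains what we borrow from (iii).

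## Convergence of the Flow

Fix symmetric matrices $Q$ and $N$ and consider
$$\dot\Theta=\Theta\,[\Theta^TQ\Theta,N].\tag{1}$$
The bracket is skew symmetric, so (1) is a smooth vector field on the compact group $SO(n)$. It generates diffeomorphisms $\varphi_t$ for all real $t$. The matrix $H=\Theta^TQ\Theta$ satisfies
$$\dot H=F(H):=[H,[H,N]]=H^2N-2HNH+NH^2.\tag{2}$$
(Equation 1 of [1] is printed with the opposite sign. We use the sign that gives (2).) Taking $Q=H(0)$ shows that every symmetric solution of (2) exists for all time and has constant eigenvalues. In particular $\sum h_{ij}^2=\operatorname{tr}H^2$ is constant.

A change of basis by $P\in SO(n)$ replaces $N,H,\Theta$ by $P^TNP,\ P^THP,\ \Theta P$. This preserves both equations and the Haar probability measure on $SO(n)$. We may therefore take $N=\operatorname{diag}(\mu_1,\dots,\mu_n)$, and then
$$\dot h_{ij}=\sum_k(\mu_i+\mu_j-2\mu_k)\,h_{ik}h_{kj}.\tag{3}$$

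**Theorem 1:** For any symmetric $N$ and $H(0)$, the solution of (2) has a limit $H(\infty)$, which commutes with $N$ and has the eigenvalues of $H(0)$. In particular, if $N$ is diagonal with distinct entries, then $H(\infty)$ is diagonal.

**Proof:** By (3),
$$\frac{d}{dt}\operatorname{tr}(NH)=\sum_{i,k}(\mu_i-\mu_k)^2h_{ik}^2.\tag{4}$$
Since $\operatorname{tr}(NH)$ is bounded, $h_{ik}$ is square integrable on $[0,\infty)$ whenever $\mu_i\ne\mu_k$.

If $\mu_i=\mu_j$, every nonzero term of (3) is a multiple of a product of two such entries. So $\dot h_{ij}$ is integrable and $h_{ij}$ converges. Because $\sum h_{ij}^2$ is constant, the sum of the squares of the remaining entries converges too. That sum is integrable, so its limit is zero. Thus $H(\infty)$ exists, and its $(i,j)$ entry vanishes whenever $\mu_i\ne\mu_j$. ∎

## The Order of the Limit

A symmetric matrix $D$ commuting with $N$ can be diagonalized together with $N$, say $D=\operatorname{diag}(d_1,\dots,d_n)$. Put
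$$a_{ij}=(d_i-d_j)(\mu_j-\mu_i).$$
We call $D$ *sorted* if every $a_{ij}\le0$, that is, if $\mu_i<\mu_j$ implies $d_i\le d_j$. This depends only on the joint eigenvalues $(d_i,\mu_i)$ and not on the basis. Since $[D,N]=0$, the derivative of $F$ at $D$ is
$$Z\mapsto[D,[Z,N]]=(a_{ij}z_{ij}).\tag{5}$$

Write $|X|=\max_{i,j}|x_{ij}|$. The following lemma says that if two solutions stay near $D$, then their initial difference cannot be largest at a position which is out of order.

**Lemma 1:** Let $D$ and $N$ be diagonal, with $a_{pq}>0$. If $U$ is a small enough ball of symmetric matrices about $D$, then any two distinct solutions $H,K$ of (2) that remain in $U$ for all $t\ge0$ satisfy
$$|h_{pq}(0)-k_{pq}(0)|<|H(0)-K(0)|.$$

**Proof:** Choose $\alpha\in(0,a_{pq})$ different from all the $a_{ij}$, and choose $\delta$ with $0<\delta<\min|a_{ij}-\alpha|$. Take $U$ so small that the derivative of $F$ on $U$ is within $\delta$ of (5), in the operator norm for $|\cdot|$. By the mean value inequality, $W=e^{-\alpha t}(H-K)$ satisfies
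$$|\dot w_{ij}-(a_{ij}-\alpha)w_{ij}|\le\delta\,|W|.\tag{6}$$

Since $H-K$ is bounded, $W(t)\to0$. Hence $w_{ij}(t)^2$ attains a positive maximum over all $i,j$ and $t\ge0$. At any maximizing triple $(i,j,t)$ we have $|w_{ij}|=|W|$, so by (6) the derivative of $w_{ij}^2$ is nonzero and has the sign of $a_{ij}-\alpha$.

At a maximum on $[0,\infty)$, the derivative can be nonzero only if $t=0$ and the derivative is negative. So every maximizing triple has $t=0$ and $a_{ij}<\alpha$. The maximum is therefore $|W(0)|^2$, and $(p,q,0)$ does not attain it. ∎

**Theorem 2:** Let $Q$ and $N$ be symmetric. For almost every $\Theta\in SO(n)$, the solution of (2) with $H(0)=\Theta^TQ\Theta$ has a sorted limit.

**Proof:** Let $D$ be an unsorted symmetric matrix commuting with $N$. Work in a basis in which both are diagonal, and choose $p,q$ with $a_{pq}>0$. With $E_{pq}$ the usual matrix unit, let $J=E_{pq}-E_{qp}$, so that $R_s=e^{sJ}$ is a rotation of the $(p,q)$ plane. As $(X,s)\to(D,0)$ with $X$ symmetric and $s\neq0$,
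$$\frac{R_s^TXR_s-X}{s}\ \longrightarrow\ [D,J]=(d_p-d_q)(E_{pq}+E_{qp})\ne0.$$
Hence there are $\varepsilon>0$ and a closed ball $U$ about $D$, small enough for Lemma 1, with the following property. For $X\in U$ and $0<|s|\le\varepsilon$, the symmetric matrix $R_s^TXR_s-X$ is nonzero and has an entry of largest absolute value at $(p,q)$.

Let $S$ be the closed set of those $\Theta$ for which $H(t)\in U$ for all $t\ge0$. Replacing $\Theta$ by $\Theta R_s$ replaces $H(0)$ by $R_s^TH(0)R_s$. By Lemma 1, $\Theta$ and $\Theta R_s$ cannot both lie in $S$ when $0<|s|\le\varepsilon$. Thus the infinitely many sets
$$SR_s,\qquad 0\le s\le\varepsilon,$$
are pairwise disjoint. They have equal Haar measure and the total measure is finite, so $S$ has measure zero.

The interiors of the neighborhoods $U$ cover the unsorted matrices $D$, and countably many of them suffice. The limit $H(\infty)$ exists by Theorem 1. If it is unsorted, then $H(t)$ eventually remains in one of these neighborhoods. So $\Theta\in\varphi_{-m}(S)$ for one of the corresponding sets $S$ and some integer $m$. Diffeomorphisms preserve null sets, so all such $\Theta$ lie in a countable union of null sets. ∎

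This completes the proof of the main result. Brockett's description of the equilibria follows from the same formulas.

**Theorem 3:** Let $Q$ and $N$ be diagonal, each with distinct entries.

(a) Among the symmetric matrices with the spectrum of $Q$, equation (2) has exactly $n!$ equilibria, namely the diagonal ones. At each of them the linearization along this set has eigenvalues $a_{ij}$, $i<j$. The sorted equilibrium is exponentially stable within this set, and the others are unstable.

(b) The equilibria of (1) are the signed permutation matrices in $SO(n)$, and every solution converges to one of them. For almost every initial point, the resulting rearrangement $\pi$ of the diagonal of $Q$ maximizes $\sum_i q_{\pi(i)\pi(i)}\mu_i$.

**Proof:** By (4), $H$ is an equilibrium of (2) only if it is diagonal, and the converse is clear. The tangent space at such a matrix $D$ consists of the matrices $[D,\Omega]$ with $\Omega$ skew symmetric. These are the symmetric matrices with zero diagonal, so (5) gives the eigenvalues. None is zero, and all are negative exactly when $D$ is sorted. This proves (a).

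Next, $\Theta$ is an equilibrium of (1) exactly when $\Theta^TQ\Theta$ is diagonal. This means that the columns of $\Theta$ are unit eigenvectors of $Q$, which are the signed coordinate vectors. By Theorem 1, the limit set of a solution of (1) lies in this finite set of equilibria. Being connected, it is a single point. Finally, exchanging $d_p$ and $d_q$ adds $a_{pq}$ to $\sum d_i\mu_i$. So the unique sorted arrangement is the maximizer, and Theorem 2 applies. ∎

For distinct eigenvalues, Theorem 3 of [1] quotes from a separate paper the further fact that the exceptional initial points lie in finitely many submanifolds of codimension one. The applications do not need this. For completeness the appendix proves it by a classical method, for which we claim no simplification.

## Diagonalizing and Sorting

Take $N=\operatorname{diag}(1,2,\dots,n)$. By Theorem 1, the flow carries every symmetric matrix to a diagonal matrix with the same eigenvalues.

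Given a list $\lambda_1,\dots,\lambda_n$, possibly with repetitions, take $Q=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. By Theorem 2, for almost every $\Theta$ the solution starting at $\Theta^TQ\Theta$ tends to the diagonal matrix that displays the list in nondecreasing order.

## Linear Programs

**Theorem 4:** Let $X$ be a convex polytope with vertices $v_1,\dots,v_k$, let $T$ be the matrix with these columns, and let $c$ be a vector. Put
$$Q=\operatorname{diag}(1,0,\dots,0),\qquad N=\operatorname{diag}(\mu_1,\dots,\mu_k),\qquad\mu_i=\langle c,v_i\rangle.$$
Let $H$ solve (2) with $H(0)=\Theta^TQ\Theta$, and let $d$ be the vector of diagonal entries of $H(\infty)$. Then for almost every $\Theta\in SO(k)$, the point $Td$ maximizes $\langle c,x\rangle$ over $X$, and $H(\infty)$ is diagonal if the optimal vertex is unique.

**Proof:** By Theorem 1, $H(\infty)=uu^T$ for a unit eigenvector $u$ of $N$. By Theorem 2, for almost every $\Theta$ its eigenvalue is $\max\mu_i$. The numbers $d_i=u_i^2$ then sum to one and vanish except at optimal vertices. So $Td$ is a convex combination of optimal vertices. If there is only one, then $u$ is a signed coordinate vector. ∎

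When several vertices are optimal, this choice of $N$ need not give a diagonal limit, as $c=0$ shows. To obtain the diagonal limit asserted in Theorem 6 of [1], perturb the $\mu_i$ so as to break ties while keeping all strict inequalities. The same proof then yields an optimal vertex.

## Relationship with Stable Manifold Theory

The usual proof that saddle points attract only a null set [7,8] places the trapped points on a center-stable manifold. Constructing that manifold takes a fixed point argument in a function space [11]. The recent version of Muşat and Boumal [10] dispenses with smoothness, but still builds invariant Lipschitz graphs by the graph transform. For the double bracket flow with repeated eigenvalues, the proof in [3] also calls on a convergence theorem for gradient flows with critical submanifolds.

Lemma 1 corresponds to the uniqueness half of the center-stable manifold theorem. The existence half is never needed, because the group supplies disjoint copies of the trapped set. Zero eigenvalues of (5) need no separate treatment either, because the weight $e^{-\alpha t}$ shifts them away from zero.

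Several ingredients are borrowed. Exponential weights and the comparison of two trapped trajectories are classical in invariant manifold theory. Jin, Ge, Netrapalli, Kakade and Jordan [9] compare two runs of gradient descent displaced along an unstable direction, and conclude that the region where the algorithm sticks is thin. Theirs is the closest precedent we know for the proof of Theorem 2. Counting disjoint sets of equal measure is the device of Poincaré's recurrence theorem, and the final covering step is that of [7,8]. What we add is the reduction of the comparison to a first derivative test on one matrix entry, and its combination with plane rotations and Haar measure.

## Appendix

Under the hypotheses of Theorem 3, we show that the initial points with an unsorted limit lie in a finite union of smooth embedded submanifolds of $SO(n)$ of codimension one. We follow Irwin's use of the inverse function theorem [12]. By Theorem 3(b), it suffices to treat the set $B$ attracted to one equilibrium $\Theta_*$ for which $D=\Theta_*^TQ\Theta_*$ is unsorted.

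Write $\Theta=\Theta_*e^X$ with $X$ skew symmetric. In the coordinates $x=(x_{ij})_{i<j}$, equation (1) becomes $\dot x=Ax+r(x)$, with $r$ smooth and $r(x)=O(|x|^2)$. The matrix $A=\operatorname{diag}(a_{ij})_{i<j}$ is invertible and has $\ell\ge1$ positive entries. Let $x_-$ denote the coordinates with $a_{ij}<0$.

Let $C_0$ be the Banach space of continuous curves on $[0,\infty)$ tending to zero, and $C_0^1$ the Banach space of curves with $x,\dot x\in C_0$. The map
$$\Gamma(x)=\big(\dot x-Ax-r(x),\ x_-(0)\big)$$
is smooth near $0\in C_0^1$, with first component in $C_0$. Its derivative at zero is bijective. Indeed, for scalar $g\in C_0$, every solution of $\dot y=ay+g$ lies in $C_0^1$ if $a<0$. If $a>0$, exactly one does, namely $y(t)=-\int_t^\infty e^{a(t-s)}g(s)\,ds$.

By the inverse function theorem, the solutions that are small in $C_0^1$ are the curves $\Gamma^{-1}(0,\xi)$, which depend smoothly on $\xi=x_-(0)$. Along a solution near zero, $|\dot x|$ is bounded by a constant times $|x|$. So for small $\varepsilon$, the initial points of the solutions that tend to zero with $\sup|x|<\varepsilon$ form a smooth graph $G$ of codimension $\ell$.

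The shell $\varepsilon/2\le|x|\le\varepsilon$ contains no equilibrium. On it the speed is bounded, and the derivative (4) of $\eta=\operatorname{tr}(NH)$ has a positive lower bound. Crossing the shell therefore raises $\eta$ by at least some $\kappa>0$. A trajectory in $B$ starting with $|x|<\varepsilon/2$ and $\eta>\eta(\Theta_*)-\kappa$ cannot cross it, so $B$ coincides with $G$ in a neighborhood of $\Theta_*$. Each point of $B$ is carried into that neighborhood by some $\varphi_t$, and $\varphi_t(B)=B$. Hence $B$ is an embedded submanifold of codimension $\ell$.

Finally, the vector fields $\Theta(E_{ij}-E_{ji})$, $i<j$, form a basis of every tangent space of $SO(n)$. For each set $I$ of $\ell$ of them, let $B_I$ be the open subset of $B$ on which they span a complement to the tangent space of $B$. These finitely many sets cover $B$, and each has trivial normal bundle. A tubular neighborhood of $B_I$ is therefore diffeomorphic to $B_I\times\mathbf R^\ell$. Within it, $B_I\times\mathbf R^{\ell-1}\times\{0\}$ is a submanifold of codimension one containing $B_I$. ∎
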